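\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Two-Sided Matching Markets: One Short Proof that\\ Efficient and Envy-Free Allocations Need Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-sided matching market with cardinal utilities always has a Pareto-optimal and envy-free fractional allocation. Tr\"obst and Vazirani showed, by two separate counterexamples, that a two-sided market may have none, whether its utilities are asymmetric and in $\{0,1\}$ or symmetric and in $\{0,1,2\}$.

We prove both results by a single argument: efficiency forces one entry of the allocation to vanish, envy-freeness forces a second, and this leaves a participant envious. The argument also gives their corollary for non-bipartite markets. For asymmetric $0/1$ utilities and $n$ participants per side, it shows further that Pareto optimality can force envy by a factor of $\Omega(\sqrt n)$.
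\end{abstract}

\section{Introduction}

Hylland and Zeckhauser \cite{HZ} showed that when only one side of a matching market has preferences, equilibrium prices yield a fractional allocation that is both Pareto-optimal and envy-free. Approximating such an equilibrium is PPAD-complete \cite{VY,CCPY}, but its existence is guaranteed.

Tr\"obst and Vazirani \cite[Theorems 1 and 2]{TV23} found that the two properties can be incompatible once both sides have preferences; see also \cite[Section 3.2]{TV24}. They treat asymmetric and symmetric utilities separately, with one market for each. In each market they use matching upper and lower bounds to show that two entries of every envy-free allocation equal $1/3$, and in the symmetric market they determine two further entries. They then compare the utilities of all six participants with those under a specified fractional allocation.

The proof below starts from efficiency instead, in a market chosen so that it only matters whether an entry is zero. No fractional value has to be determined, and the one Pareto improvement needed takes weight only from edges that nobody values. The same three steps cover both models. We borrow two features from the asymmetric example of \cite{TV23}: an indifferent agent, and a job whose only desired agent prefers the other two jobs. The change is to give that agent a twin with the same preferences, and to make their liking for those two jobs mutual.

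The model is that of \cite{TV23}. There are $n$ agents and $n$ jobs, together called \emph{participants}. Each agent--job edge has a non-negative utility to each of its endpoints. In the \emph{symmetric} model these two numbers agree, and in the \emph{asymmetric} model they may differ. An \emph{allocation} is a fractional perfect matching, that is, a non-negative matrix $x=(x_{ij})$ whose rows and columns sum to $1$. A participant's \emph{bundle} is its row or column, and bundles are valued linearly. An allocation is \emph{envy-free} if nobody strictly prefers the bundle of another participant on the same side. It is \emph{Pareto-optimal} if no allocation makes some participant better off and none worse off.

\section{Our Results}

\begin{theorem}[Tr\"obst and Vazirani \cite{TV23}]\label{thm:main}
In each of the following classes, some market with three agents and three jobs has no allocation that is both Pareto-optimal and envy-free:
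\begin{enumerate}
\item[(i)] asymmetric utilities in $\{0,1\}$;
\item[(ii)] symmetric utilities in $\{0,1,2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $h\in\{1,2\}$, let $M_h$ be the following market on agents $1,2,3$ and jobs $a,b,c$ (Figure~\ref{fig:market}). The edges $1a,1b,2a,2b$ are worth $h$ to both endpoints. The edge $1c$ is worth $h-1$ to agent $1$ and $1$ to job $c$. All other utilities are $0$. Then $M_1$ is in class (i) and $M_2$ is in class (ii). Suppose that $x$ is Pareto-optimal and envy-free in $M_h$.

\emph{Step 1: agent $2$ gets none of $c$.} If $x_{2c}>0$, then $x_{3c}<1$, so $x_{3j}>0$ for some $j\in\{a,b\}$. Subtract $\min\{x_{2c},x_{3j}\}$ from each of the edges $2c,3j$ and add it to each of $2j,3c$. Nobody values $2c$ or $3j$, while agent $2$ values $2j$, so the new allocation is a Pareto improvement. Hence $x_{2c}=0$.

\emph{Step 2: agent $1$ gets none of $c$.} Agent $1$ values the bundle of any agent $i$ at $h-x_{ic}$. Since it does not envy agent $2$, we have $x_{1c}\le x_{2c}=0$.

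\emph{Step 3: job $c$ is envious.} It values only agent $1$, who goes entirely to $a$ and $b$. So $c$ envies one of them, a contradiction.
\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=1.3, v/.style={circle,draw,minimum size=6mm,inner sep=0pt}]
\node[v] (p2) at (0,2) {$2$};
\node[v] (p1) at (0,1) {$1$};
\node[v] (p3) at (0,0) {$3$};
\node[v] (a) at (3.5,2) {$a$};
\node[v] (b) at (3.5,1) {$b$};
\node[v] (c) at (3.5,0) {$c$};
\draw[thick] (p1)--(a) (p1)--(b) (p2)--(a) (p2)--(b);
\draw[thick,dashed] (p1) -- node[pos=0.17,below,sloped] {\small $h-1$}
                            node[pos=0.9,below,sloped] {\small $1$} (c);
\end{tikzpicture}
\caption{The market $M_h$. A solid edge is worth $h$ at both ends. The dashed edge is labeled at each end with its worth to that endpoint. Missing edges are worth nothing.}
\label{fig:market}
\end{figure}

In a non-bipartite market the participants are the vertices of a general graph, and an allocation is given by a lottery over its perfect matchings. As observed in \cite{TV23}, part (ii) is already a counterexample in this model. The argument also survives if every pair may be matched and anyone may envy anyone.

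\begin{corollary}
Some non-bipartite market with symmetric utilities in $\{0,1,2\}$ has no Pareto-optimal and envy-free allocation. Its graph may be taken to be the complete graph on six vertices.
\end{corollary}

\begin{proof}
Add all same-side edges to $M_2$, with utility $0$, and suppose that a lottery is Pareto-optimal and envy-free. Suppose some matching in its support pairs $2$ with $p\notin\{a,b\}$. Then it pairs some $j\in\{a,b\}$ with some $q\notin\{1,2\}$, and replacing the worthless edges $2p,jq$ by $2j,pq$ is a Pareto improvement. So agent $2$ always gets $a$ or $b$. Agent $1$ does not envy agent $2$, so it too always gets $a$ or $b$. Step 3 now applies.
\end{proof}

The three steps also bound how much envy is unavoidable. For $\alpha\ge1$, call an allocation \emph{$\alpha$-envy-free} if no participant values a bundle on its side at more than $\alpha$ times its own.

\begin{theorem}
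For every $n\ge3$ there is a two-sided market with $n$ participants per side and asymmetric utilities in $\{0,1\}$ in which a Pareto-optimal allocation can be $\alpha$-envy-free only if $\alpha(\alpha-1)\ge (n-2)/2$.
\end{theorem}

\begin{proof}
In $M_1$, replace each of agent $3$ and job $c$ by $n-2$ copies. Let $x$ be Pareto-optimal and $\alpha$-envy-free. If agent $2$ holds part of a copy of $c$, then agents $1$ and $2$ hold less than two units of $a$ and $b$ in total. Some copy of agent $3$ then holds part of $a$ or $b$, and the exchange of Step 1 is a Pareto improvement. So $x_{2a}+x_{2b}=1$.

Comparing agent $1$ with agent $2$ now gives $x_{1a}+x_{1b}\ge1/\alpha$. One of $a,b$ therefore holds at least $1/(2\alpha)$ of agent $1$, so each copy of $c$ must hold at least $1/(2\alpha^2)$ of agent $1$. Summing the row of agent $1$ gives
\[
1\ \ge\ \frac1\alpha+\frac{n-2}{2\alpha^2},
\]
which is the stated inequality.
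\end{proof}

Utilities that are both symmetric and in $\{0,1\}$ do always admit a Pareto-optimal and envy-free allocation. This is due to Bogomolnaia and Moulin \cite{BM} for two-sided markets; see Roth, S\"onmez and \"Unver \cite{RSU} for the non-bipartite setting. Our markets leave this class at just one edge: if $1c$ is made worthless to both endpoints, then $M_h$ becomes a symmetric $0/1$ market scaled by $h$.

\end{document}
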